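# Fair Division Among Randomly Formed Couples and Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the fairness attainable in dividing indivisible goods among $n$ couples depends on who is paired with whom. For additive valuations, the best pairing of the agents is known to admit an allocation that is envy-free up to one good (EF1), whereas the worst pairing can require the removal of $\Theta(\sqrt n)$ goods. We show that the optimal guarantee for a uniformly random pairing is $n^{1/4}$ goods, up to polylogarithmic factors.

Specifically, let $n$ be large and $c\ge n^{1/4}\log^7 n$. For any additive valuations over any number of goods, all but an $\exp(-c^2/\log^{12}n)$ fraction of the pairings admit an EF$c$ allocation. Conversely, there are binary valuations for which almost every pairing requires $c=\Omega(n^{1/4})$. Our bound on the fraction is also optimal, up to polylogarithmic factors in the exponent, as long as $c$ is at most a small constant times $\sqrt n$. All results extend to groups of any fixed size $k\ge2$.

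## 1 Introduction

A college assigns $2n$ incoming students to $n$ double rooms by lottery. Once the rooms are known, it distributes its stock of lamps, rugs, armchairs, and appliances. Both roommates get to use everything placed in their room, but their tastes may differ: Priya wants a reading lamp, while her roommate Rosa only cares about the kitchen. Suppose that each student values a set of goods at the sum of her values for the individual goods. The college would like its allocation to be *envy-free up to $c$ goods* (EF$c$), meaning that any envy of a student towards another room disappears once some $c$ goods are taken out of that room. How small a value of $c$ can it promise?

The answer is known if the lottery is replaced by either of two extremes. If the college may choose the pairing, it can achieve $c=1$ [6]. If an adversary chooses the pairing, $c=O(\sqrt n)$ is achievable [12], and this order is necessary [5]. But the hard instance relies on giving every student a roommate with exactly opposite tastes, and a lottery is very unlikely to produce these pairs. We therefore ask:

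> *If the agents' valuations are arbitrary but the couples are formed at random, how much envy is unavoidable? More generally, for what fraction of the pairings can an EF$c$ allocation fail to exist?*

The question is also prompted by the experiments of Gölz and Yaghoubizade [7]. They prove that EF1 can fail for three couples. Then they take real valuations of individuals, pair up the individuals exhaustively or at random, and record the fraction of pairings that admit a fair allocation. Every pairing they tried admits an EF1 allocation. We study the worst case of the statistic they measure, which tells us how much fairness can be credited to random pairing alone.

### 1.1 Our Techniques and Results

Throughout, valuations are additive, all groups have the same fixed size $k\ge2$, and the number $n$ of groups is sufficiently large.

In Section 3, we prove our main result. For every population and every $c\ge n^{1/4}\log^7n$, at most an $\exp(-c^2/\log^{12}n)$ fraction of the groupings have no EF$c$ allocation. The same bound follows for fixed groups whose members are sampled independently from an arbitrary distribution over additive valuations.

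The known $O(\sqrt n)$ guarantee makes all bundles nearly equal in the eyes of all agents. That approach cannot do better under any grouping [10]. We instead construct a fractional allocation in which, for each bundle, all but $\sqrt n$ agents have enough slack to absorb the error of rounding it. Each agent proposes a small change to the equal division, and each group adds up its members' proposals. An agent who likes such a sum better than her own proposal copies it. Copying can set off a chain reaction, and we show that the proposals can be chosen so that, for almost all groupings, the reaction dies out quickly.

In Section 4, we prove nearly matching impossibilities with binary valuations. A birthday effect forces $c=\Omega(n^{1/4})$ for almost all groupings of one population. Moreover, for every $c$ up to a small constant times $\sqrt n$, there is a population for which an $\exp(-O(c^2\log n))$ fraction of the groupings have no EF$c$ allocation.

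### 1.2 Related Work

Kyropoulou, Suksompong, and Voudouris [8] studied EF1 both for fixed groups and for groups chosen by the allocator. In the latter model, Gölz, Igarashi, Manurangsi, and Suksompong [6] showed that EF1 is always attainable. For fixed couples, EF1 can be guaranteed when $n=2$ [3, 7] but not when $n\ge3$ [7].

Closest to our work are the $O(\sqrt n)$ upper bound of Manurangsi and Suksompong [12] and the $\Omega(\sqrt n)$ lower bound for couples of Dupré la Tour [5]. To our knowledge, the former was also the best guarantee available for random couples. We take from [12] the idea of treating each agent's most valuable goods separately, and from [5] the use of opposite agents and counting agents in lower bounds.

Earlier probabilistic results place the randomness in the valuations, by drawing values independently across goods [6, 11] or by perturbing them [1]. In our model, the valuations are adversarial, and only the membership of the groups is random.

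## 2 Preliminaries

A *population* consists of a set $M$ of goods and $N=kn$ agents. Each agent $a$ has values $u_a(\alpha)\ge0$ for $\alpha\in M$, and $u_a(B)=\sum_{\alpha\in B}u_a(\alpha)$. The population is *binary* if all values are $0$ or $1$. A *grouping* is a partition of the agents into $n$ groups of size $k$. We generate a uniformly random grouping by giving each group $k$ *seats* and placing the agents one at a time, in any order we like, on uniformly random free seats.

An *allocation* partitions $M$ into bundles $B_g$, one per group. It is *EF$c$* if, for all groups $g,g'$ and all $a\in g$, there is a set $B\subseteq B_{g'}$ with $|B|\le c$ and $u_a(B_g)\ge u_a(B_{g'}\setminus B)$. A *fractional allocation* consists of vectors $x_g\in[0,1]^M$ that sum to the all-ones vector $\mathbf 1$. For a given population, we write
$$\varphi(c)=\text{the fraction of groupings that admit no EF}c\text{ allocation}.$$

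We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. Constants in asymptotic notation depend only on $k$, and our inequalities assume that $n$ is large in terms of $k$.

**Tools.** We use three published results.

**Proposition 1** ([12]). *Every grouping of $N$ agents with additive valuations admits an EF$c$ allocation with $c=O(\sqrt N)$.*

**Proposition 2** (Gram–Schmidt walk [2, Thm. 1.3]). *For any finitely many vectors $v_i$ with $\|v_i\|\le1$, there are random signs $\sigma_i\in\{\pm1\}$ such that $\mathbb E\exp(\gamma\cdot\sum_i\sigma_iv_i)\le\exp(20\|\gamma\|^2)$ for all vectors $\gamma$.*

**Proposition 3** (a special case of [14, Thm. 4.6.1]). *There is an integer $C_0$ with the following property. If $r\ge C_0t$ and $X$ is uniformly random in $\{\pm1\}^{r\times t}$, then, with probability at least $1-2e^{-t}$,*
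$$\|Xz\|\ge\tfrac12\sqrt r\,\|z\|\qquad\text{for all }z\in\mathbb R^t.\tag{1}$$

## 3 Almost Envy-Free Allocations for Most Groupings

**Theorem 1.** *For every $k\ge2$, there is an $n_0$ such that the following holds for all $n\ge n_0$. For every population of $kn$ agents with additive valuations and every integer $c\ge n^{1/4}\log^7n$,*
$$\varphi(c)\le\exp\!\left(-c^2/\log^{12}n\right).$$

By Proposition 1, we may assume that $c=O(\sqrt n)$. We set
$$\ell=\lceil\log n\rceil,\qquad T=\frac{c}{40k\ell},\qquad \rho=\ell^4\sqrt n,\qquad \Delta=\frac{\rho^2}{T^2}.$$
Then $T=\Omega(n^{1/4}\ell^6)$ and $1\le\Delta=O(\sqrt n/\ell^4)$. We will treat effects of size at most $T$ as negligible.

We first cap the valuations. Let $\kappa=\lfloor c/2\rfloor$, and add worthless goods if needed so that $|M|\ge\kappa n$. Let $L_a$ consist of $\kappa n$ most valuable goods of agent $a$, and let $\theta_a$ be her lowest value in $L_a$. Define $w_a\in[0,1]^M$ to equal $1$ on $L_a$ and $u_a/\theta_a$ elsewhere, where $0/0=0$. Thus,
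$$u_a(\alpha)\ge\theta_aw_a(\alpha)\text{ for all }\alpha,\text{ with equality for }\alpha\notin L_a.\tag{2}$$

### 3.1 Moves and Obstacles

We let all agents choose their proposals from a common ellipsoid $\{y:y^\top Qy\le1\}$. Its shape depends on *weights* $\omega_a\ge1$, which we select in Section 3.4:
$$Q=\frac n{\ell^2}\,I+\frac1{\rho^2}\sum_a\omega_a\,w_aw_a^\top .$$
Define
$$G_{ab}=w_a^\top Q^{-1}w_b,\qquad h_a=\sqrt{G_{aa}}.$$
Then $h_a$ is the maximum of $w_a\cdot y$ over the ellipsoid. We call $a$ *active* if $h_a>T$. The *move* of an active agent is her favorite point $y_a=Q^{-1}w_a/h_a$, and the move of an inactive agent is $y_a=0$. Let
$$A_{ab}=w_a\cdot y_b$$
be the value of $b$'s move to $a$.

**Lemma 1.** *For all weights and all agents $a,b$:*

1. *$0\preceq G\preceq\rho^2I$, and increasing weights can only decrease $G$ in the order $\preceq$;*
2. *$h_a^2\le\rho^2/\omega_a$;*
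3. *$|A_{ab}|\le h_a$, and $A_{aa}=h_a$ if $a$ is active;*
4. *$\sum_aA_{ab}^2\le\rho^2$.*

*Proof.* Let $W$ be the matrix with rows $w_a$, so that $G=WQ^{-1}W^\top$. Since $W^\top W\preceq\rho^2Q$, the operator norm of $WQ^{-1/2}$ is at most $\rho$. Together with the fact that inversion reverses $\preceq$, this gives part 1. Part 2 follows in the same way from $\omega_aw_aw_a^\top\preceq\rho^2Q$. Finally, $y_b^\top Qy_b\le1$, which gives part 3 by Cauchy–Schwarz and part 4 by $W^\top W\preceq\rho^2Q$. ∎

The *conflict graph* $H$ joins two distinct agents $a,b$ if $|A_{ab}|>T$ or $|A_{ba}|>T$. By Lemma 1, inactive agents are isolated in $H$. A set of agents is *connected* if it induces a connected subgraph.

Given a grouping and a set $S$ of agents, call $a\in S$ *alone in $S$* if no other member of her group belongs to $S$. Let $s=k\ell+1$. We call $S$ *crowded* if $2\le|S|\le s$ and either

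- nobody is alone in $S$, or
- exactly one agent is alone in $S$, and $|S|>\ell$.

An *obstacle* is a set that is both crowded and connected. The simplest example is a couple whose two members are adjacent in $H$. Being crowded depends only on the grouping, and being connected depends only on the weights.

### 3.2 Combining the Moves

It is tempting to give each group the sum of its members' moves. This can fail even if partners are indifferent to each other's moves. Suppose that the ellipsoid is the unit disk and that two partners have valuations $(1,0)$ and $(0,1)$. A third agent with valuation $(1,1)$ values her own move at $\sqrt2$, but she values the couple's sum at $2$.

We therefore let her copy the sum, which in turn changes the sum of her own group. The next lemma shows that, without obstacles, such copying leads to a stable outcome. Let $\tilde A_{ab}=A_{ab}$ if $|A_{ab}|>T$ and $\tilde A_{ab}=0$ otherwise. For a set $P$ of agents, write $\tilde A_a(P)=\sum_{b\in P}\tilde A_{ab}$.

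**Lemma 2.** *If there is no obstacle, then there are sets $P_g$ of at most $k\ell$ agents and numbers $\lambda_a\ge\tilde A_{aa}\ge0$ such that, for all agents $a$ and groups $g$,*
$$\tilde A_a(P_g)\le\lambda_a,\qquad\text{with equality if }a\in g.$$

*Proof.* We define the *claims* of the agents recursively. A claim is a pair $(S,P)$ of sets of agents. The set $P$ lists the moves that are claimed, and $S$ records how the claim arose, much like a witness tree in [13].

- **(R1)** The pair $(\{a\},\{a\})$ is a claim of $a$.
- **(R2)** Let $b_1,\dots,b_j$ be $j\ge2$ distinct members of one group, and let $(S_i,P_i)$ be a claim of $b_i$. If $\tilde A_a(P_i)\ne0$ for all $i$, then $(\{a\}\cup\bigcup_iS_i,\ \bigcup_iP_i)$ is a claim of $a$.

Let $\lambda_a$ be the largest value of $\tilde A_a(P)$ over the claims $(S,P)$ of $a$. By Lemma 1, we have $\lambda_a\ge\tilde A_{aa}\ge\max(0,\tilde A_{ab})$ for all $b$. We make three observations.

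**(A)** *If $(S,P)$ is a claim of $a$, then $P\cup\{a\}\subseteq S$, the set $S$ is connected, nobody except possibly $a$ is alone in $S$, and $|S|\le\ell$.*

We use induction, the case (R1) being clear. In (R2), the condition $\tilde A_a(P_i)\ne0$ means that $a$ belongs to $P_i\subseteq S_i$ or has a neighbor there. Hence $S$ is connected. Only $b_i$ can be alone in $S_i$, and the $b_i$ share a group, so only $a$ can be alone in $S$. Finally, $|S|\le k\ell+1=s$, so $|S|>\ell$ would make $S$ an obstacle.

**(B)** *If $(S,P)$ and $(S',P')$ are claims of distinct members of one group, then $S$ and $S'$ are disjoint, and no edge of $H$ joins them.*

Otherwise, $S\cup S'$ is connected. By (A), nobody is alone in this set, and its size is between $2$ and $2\ell\le s$. It would thus be an obstacle.

**(C)** *Take claims $(S_i,P_i)$ of distinct members of one group, and any agent $a$. If $\tilde A_a(P_i)\le\lambda_a$ for all $i$, then $\tilde A_a(\bigcup_iP_i)\le\lambda_a$.*

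By (B), $\tilde A_a(\bigcup_iP_i)=\sum_i\tilde A_a(P_i)$. If at most one term is nonzero, we are done. Otherwise, applying (R2) to the nonzero terms yields a claim of $a$ whose value is exactly this sum.

By (C) and induction, $\tilde A_a(P)\le\lambda_a$ holds for every claim $(S,P)$ of every agent. Now let each agent $a$ select a claim attaining $\lambda_a$, and let $P_g$ be the union of the sets $P$ selected by the members of $g$. We have $|P_g|\le k\ell$ by (A) and $\tilde A_a(P_g)\le\lambda_a$ by (C). If $a\in g$, her own claim contributes $\lambda_a$, and the other members' claims contribute zero by (B). ∎

### 3.3 Rounding to a Discrete Allocation

We round by applying Proposition 2 to one binary digit at a time, a scheme that goes back at least to [9]. We defer the proof to Appendix A.

**Lemma 3.** *Let $x$ be a fractional allocation. For each group $g$, let $V_g$ be a matrix whose columns are indexed by $M$ and have norm at most $1$. There is a random allocation whose errors $\xi_g=\mathbf 1_{B_g}-x_g$ satisfy the following. For every group $g$, all vectors $\gamma,r$, and every $\tau\ge1$, each of the bounds*
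$$|\gamma^\top V_g\xi_g|=O\big(\sqrt\tau\,\|\gamma\|\big),\qquad |r\cdot\xi_g|=O\Big(\sqrt{\tau\textstyle\sum_\alpha x_g(\alpha)r(\alpha)^2}+\tau\|r\|_\infty\Big)$$
*holds with probability at least $1-2e^{-\tau}$.*

The ellipsoid was designed so that this rounding changes the value of any bundle to an active agent $a$ by at most $h_a$, which is the amount she gains from her move.

**Lemma 4.** *If $\sum_a\omega_a\le3N$ and there is no obstacle, then the grouping admits an EF$c$ allocation.*

*Proof.* **The moves are small.** Expanding $w_a=Q(Q^{-1}w_a)$ gives
$$w_a=r_a+\sum_b\beta_{ab}w_b,\qquad\text{where}\quad r_a=\frac n{\ell^2}Q^{-1}w_a,\quad\beta_{ab}=\frac{\omega_bG_{ab}}{\rho^2}.\tag{3}$$
Similarly, expanding $h_a^2=(Q^{-1}w_a)^\top Q(Q^{-1}w_a)$ gives
$$h_a^2=\frac{\ell^2}n\|r_a\|^2+\rho^2\sum_b\frac{\beta_{ab}^2}{\omega_b}.\tag{4}$$
By Cauchy–Schwarz, $\sum_b|\beta_{ab}|\le\sqrt{3N}\,h_a/\rho=O(h_a/\ell^4)$. Since all $w_b$ lie in $[0,1]^M$, equation (3) implies
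$$\|r_a\|_\infty\le1+O(h_a/\ell^4).\tag{5}$$
An active agent has $y_a=\ell^2r_a/(nh_a)$ and $h_a>T$. Hence, $\|y_a\|_\infty=O(1/(n\ell^2))$ for all agents.

**The fractional allocation.** Take $P_g$ and $\lambda_a$ from Lemma 2, and set
$$z_g=\sum_{b\in P_g}y_b,\qquad \bar z=\frac1n\sum_gz_g,\qquad x_g=\frac1n\mathbf 1-\bar z+z_g.$$
The vectors $x_g$ sum to $\mathbf 1$. Since $\|z_g\|_\infty=O(1/(n\ell))$, their entries lie in $[\frac1{2n},\frac3{2n}]$, so they form a fractional allocation. With $\pi_a=w_a\cdot(\frac1n\mathbf 1-\bar z)$, we have
$$\big|w_a\cdot x_g-\pi_a-\tilde A_a(P_g)\big|\le k\ell T.\tag{6}$$

**The rounding.** Let $E_g$ consist of the members of $g$ and all agents $a$ with $\tilde A_a(P_g)\ne0$. By Lemma 1, each column of $\tilde A$ has at most $\Delta$ nonzero entries, so $|E_g|\le k+k\ell\Delta\le\sqrt n$.

Let $V_g$ have a row $\sqrt{\omega_b/(6N)}\,w_b$ for every agent $b$ and an additional row $w_b/(\sqrt2\,n^{1/4})$ for every $b\in E_g$. Its columns have norm at most $1$. We apply Lemma 3 with $\tau=3\ell$ and take a union bound over at most $4Nn$ events. This yields an allocation in which, for all $a$ and $g$:

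1. If $a\in E_g$, then $|w_a\cdot\xi_g|=O(\sqrt\ell\,n^{1/4})\le T$.
2. $|\sum_b\beta_{ab}\,w_b\cdot\xi_g|=O(\sqrt{\ell N}\,h_a/\rho)=O(h_a/\ell^3)$. Here, we use $\gamma_b=\beta_{ab}\sqrt{6N/\omega_b}$ and (4).
3. $|r_a\cdot\xi_g|=O(\sqrt{\ell/n}\,\|r_a\|+\ell\|r_a\|_\infty)=O(h_a/\sqrt\ell+\ell)$, by (4) and (5).
4. $\kappa/4\le|B_g\cap L_a|\le2\kappa$. Indeed, $\mathbf 1_{L_a}\cdot x_g\in[\kappa/2,3\kappa/2]$ and $|\mathbf 1_{L_a}\cdot\xi_g|=O(\sqrt{\ell\kappa}+\ell)$.

By (3), properties 2 and 3 give
$$|w_a\cdot\xi_g|\le\max(h_a,T)\le\lambda_a+T.\tag{7}$$

**Envy.** Let $a\in g$, and let $g'$ be any other group. By Lemma 2, (6), and property 1,
$$w_a(B_g)\ge\pi_a+\lambda_a-(k\ell+1)T.$$
We also have
$$w_a(B_{g'})\le\pi_a+\lambda_a+(k\ell+1)T.$$
If $a\in E_{g'}$, this follows from the same three facts. Otherwise, $\tilde A_a(P_{g'})=0$, and it follows from (6) and (7). Hence, $w_a(B_{g'})-w_a(B_g)\le4k\ell T=c/10\le\kappa/4$. By (2) and property 4,
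$$u_a(B_{g'}\setminus L_a)=\theta_a\big(w_a(B_{g'})-|B_{g'}\cap L_a|\big)\le\theta_aw_a(B_g)\le u_a(B_g).$$
At most $2\kappa\le c$ goods were removed from $B_{g'}$, so the allocation is EF$c$. ∎

### 3.4 Removing the Obstacles

For fixed weights, a random grouping may well contain obstacles. We can destroy an obstacle by raising the weights of its agents until they become inactive. However, this deforms the ellipsoid, changes the other agents' moves, and may create new obstacles. Because the new weights depend on the grouping, we keep careful track of what we have learned about the grouping so far.

Call agent $a$ *overloaded* if $\sum_bA_{ab}^2>2\ell\rho^2$. To *stabilize* the weights, we repeatedly add $1$ to the weight of the first overloaded agent until no agent is overloaded. This step is similar in spirit to the reweighting of leverage scores in [4].

Let $f=\lfloor N/(2s\Delta)\rfloor$, fix an order on all sets of agents, and run the following procedure.

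1. Set all weights to $1$, and stabilize.
2. Take the first set $S$ with $2\le|S|\le s$ that is connected in the current conflict graph and has not been tested yet. If there is none, *succeed*.
3. *Test* whether $S$ is crowded. If it is not, go to Step 2.
4. Otherwise, $S$ is a *hit*. If it is the $f$-th hit, *fail*. If not, add $\Delta$ to the weight of each agent in $S$, stabilize, and go to Step 2.

The procedure sees the grouping only through the answers to its tests.

**Lemma 5.** *For every sequence of answers, the procedure terminates, the total weight stays at most $3N$, and the hits are pairwise disjoint. If the procedure succeeds on a grouping, the final weights leave no obstacle.*

*Proof.* Consider the potential $\Phi=\sum_b\ln\max(h_b^2,T^2/2)$. By Lemma 1, it never increases, and it can fall by at most $N\ln(2\Delta)\le N\ell$ in total.

By the Sherman–Morrison formula, adding $1$ to $\omega_a$ multiplies $h_b^2$, for each active $b$, by
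$$1-\frac{A_{ab}^2}{\rho^2+h_a^2}.$$
Since $A_{ab}^2\le h_a^2\le\rho^2$, this factor lies between $1/2$ and $\exp(-A_{ab}^2/(2\rho^2))$. Thus $h_b^2$ stays above $T^2/2$ in this step, and $\Phi$ falls by at least $\sum_bA_{ab}^2/(2\rho^2)$. This exceeds $\ell$ when $a$ is overloaded. All stabilizations together therefore take at most $N$ steps, and the total weight is at most $2N+fs\Delta\le3N$. The procedure terminates because no set is tested twice.

Once Step 4 has raised an agent's weight above $\Delta$, she is inactive for good by Lemma 1. She is then isolated and belongs to no set tested later, so the hits are disjoint. Upon success, every connected set of size between $2$ and $s$ has been tested. It was not a hit, because its agents are still active. ∎

To measure how likely a test is to be a hit, define for a set $S$ of size $j$
$$p(S)=\begin{cases}2^j(2j/n)^{j/2}&\text{if }j\le\ell,\\[2pt] 2^j(2j/n)^{(j-1)/2}&\text{if }j>\ell.\end{cases}$$

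**Lemma 6.** *There is a number $\mu=O(\ell^3\Delta)$ such that, for every sequence of answers, the sum of $p(S)$ over all tested sets is at most $\mu$.*

We prove this in Appendix B from two facts. First, stabilizing keeps the degrees in the conflict graph well below $\sqrt n$, so there are few connected sets at any one time. Second, since $G$ only decreases, the conflict graph cannot change much over the whole run.

*Proof of Theorem 1.* By Lemmas 4 and 5, it suffices to bound the probability that the procedure fails on a random grouping.

We first show that any fixed, pairwise disjoint sets $S_1,\dots,S_f$ of sizes between $2$ and $s$ satisfy
$$\Pr[\text{all }S_i\text{ are crowded}]\le\prod_ip(S_i).\tag{8}$$
Seat the agents of $S_1$, then those of $S_2$, and so on. At least $N-fs\ge N/2$ seats are always free. Let $j=|S_i|$. Whatever has happened before, an agent of $S_i$ joins the group of an earlier agent of $S_i$ with probability at most $jk/(N/2)=2j/n$. For $S_i$ to be crowded, this must happen to at least $j/2$ of its agents if $j\le\ell$, and to at least $(j-1)/2$ of them otherwise. A union bound over the subsets of $S_i$ shows that $S_i$ is crowded with conditional probability at most $p(S_i)$, which proves (8).

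Now view the procedure as a finite decision tree. By (8), the probability of following a given failing path is at most the product of $p(S)$ over the hits on that path.

Consider a node at which $i$ more hits lead to failure, and suppose that the tests on each path starting there have total $p$-value at most $z$. We claim that the products of $p$ over the hits, summed over all failing paths starting there, are at most $z^i/i!$. This is clear at the leaves. At a node testing a set with $p(S)=p$, induction and the binomial theorem bound the sum by
$$p\,\frac{(z-p)^{i-1}}{(i-1)!}+\frac{(z-p)^i}{i!}\le\frac{z^i}{i!}.$$

By Lemma 6, the failure probability is therefore at most $\mu^f/f!\le(e\mu/f)^f$. Finally,
$$f=\Theta\Big(\frac n{\ell\Delta}\Big)=\Theta\Big(\frac{c^2}{\ell^{11}}\Big),\qquad\frac\mu f=O\Big(\frac{\ell^4\Delta^2}n\Big)=O(\ell^{-4}).$$
Hence, $\varphi(c)\le e^{-f}\le\exp(-c^2/\log^{12}n)$. ∎

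If the valuations are independent and identically distributed, all groupings are equally likely to have no EF$c$ allocation, and this probability is the expectation of $\varphi(c)$. We obtain:

**Corollary 1.** *Let $k,n,c$ be as in Theorem 1, and fix $n$ groups of size $k$. If the agents' valuations are drawn independently from one arbitrary distribution over additive valuations, an EF$c$ allocation exists with probability at least $1-\exp(-c^2/\log^{12}n)$.*

The distribution may correlate the values of different goods in any way.

## 4 Impossibility for Random Groupings

We now show that both the threshold $n^{1/4}$ and the exponent $c^2$ in Theorem 1 are optimal up to polylogarithmic factors.

**Theorem 2.** *For every $k\ge2$, there are $\varepsilon>0$ and $n_0$ such that the following holds for all $n\ge n_0$.*

1. *There is a binary population of $kn$ agents with $\varphi(\lfloor\varepsilon n^{1/4}\rfloor)\ge1-e^{-\varepsilon\sqrt n}$.*
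2. *For every integer $1\le c\le\varepsilon\sqrt n$, there is a binary population of $kn$ agents with $\varphi(c)\ge n^{-c^2/\varepsilon}$.*

Both populations have $t$ *kinds* of goods, with $\lfloor n/2\rfloor$ copies of each kind. A sign vector $\sigma\in\{\pm1\}^t$ defines two *opposite* valuations. The positive one approves the kinds where $\sigma$ is $+1$, and the negative one approves all other kinds. A *counting agent* approves every good. Unlike in [5], we cannot control the composition of all groups, so we need an argument that tolerates arbitrary behavior by a small fraction of them.

**Lemma 7.** *Let $X\in\{\pm1\}^{r\times t}$ satisfy (1). Suppose that all but at most $n/10$ agents are counting agents and that, for each row of $X$, some group contains both of its opposite valuations. Then there is no EF$c$ allocation with $c<\sqrt t/40$.*

*Proof.* Suppose that there is one, and let $q$ be the size of its largest bundle. Call a bundle *ordinary* if its group contains a counting agent. At most $n/20$ bundles are not ordinary. Each ordinary bundle has at least $q-c$ goods, so $\frac{19}{20}n(q-c)\le tn/2$. It follows that $q\le0.6t$.

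Fix a row $\sigma$ of $X$, and let $g$ be a group containing its valuations $u^+$ and $u^-$. For an ordinary bundle $B$, let $\delta^\pm=u^\pm(B)-u^\pm(B_g)$. Then $\delta^\pm\le c$ by EF$c$, and $\delta^++\delta^-=|B|-|B_g|\ge-c$. Thus $|\delta^+-\delta^-|\le3c$.

If $z\in\mathbb Z^t$ counts the goods of each kind in $B$, then $u^+(B)-u^-(B)=\sigma\cdot z$. So the count vectors $z,z'$ of any two ordinary bundles satisfy $|\sigma\cdot(z-z')|\le6c$ for every row $\sigma$. By integrality and (1),
$$\|z-z'\|_1\le\|z-z'\|^2\le144c^2<0.09t.$$

Now fix one ordinary bundle. At least $0.4t$ kinds are absent from it, and these kinds comprise at least $0.4t\lfloor n/2\rfloor>0.13tn$ goods. Each ordinary bundle contains fewer than $0.09t$ of these goods, and each other bundle contains at most $0.6t$. This accounts for at most $0.09tn+0.03tn=0.12tn$ goods, a contradiction. ∎

*Proof of Theorem 2.* In both parts, at most $n/10$ agents are not counting agents, and we seat these first. Each of them enters an empty group with conditional probability at least $0.9$.

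**Part 1.** Let $\nu=\lceil\sqrt n\rceil$, $R=\lfloor n/(20\nu)\rfloor$, and $t=\lfloor R/(10C_0)\rfloor=\Theta(\sqrt n)$. Draw a uniformly random matrix in $\{\pm1\}^{R\times t}$. For each row, create $\nu$ positive and $\nu$ negative agents, and let all remaining agents be counting agents. Call a row *realized* if one of its positive agents shares a group with one of its negative agents. Which rows are realized is independent of the entries of the matrix.

Seat the agents row by row, with the positive agents of each row first. Fix a row, and condition on the seats of all earlier rows. By Markov's inequality, with probability at least $0.6$, at least $3\nu/4$ of its positive agents enter empty groups. These groups are then left with at least
$$\tfrac34\nu(k-1)-\tfrac14\nu\ge\tfrac14\nu k$$
free seats. All negative agents of the row miss these seats with probability at most $(1-\nu/(4n))^\nu\le e^{-1/4}$. So the row is realized with conditional probability at least $0.6(1-e^{-1/4})>1/8$.

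By stochastic domination and a Chernoff bound, at least $R/10\ge C_0t$ rows are realized with probability $1-e^{-\Omega(\sqrt n)}$. In this case, the realized rows satisfy (1) with probability at least $1-2e^{-t}$ by Proposition 3. Lemma 7 then rules out all $c<\sqrt t/40=\Theta(n^{1/4})$. By averaging, some fixed matrix achieves this for a $1-e^{-\Omega(\sqrt n)}$ fraction of the groupings.

**Part 2.** Let $t=1601c^2$ and $r=C_0t$. By Proposition 3, some $X\in\{\pm1\}^{r\times t}$ satisfies (1). Create one positive and one negative agent per row, and let all remaining agents be counting agents. If $\varepsilon$ is small enough, then $2r\le n/10$.

Seat the pairs one after another. With conditional probability at least $0.9/N\ge n^{-2}$, the first agent of a pair enters an empty group and the second one joins her. So all $r$ pairs end up together with probability at least $n^{-2r}$. In this case, Lemma 7 rules out EF$c$ because $c<\sqrt t/40$. ∎

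## 5 Conclusion

For $n$ couples with additive valuations, the optimal EF$c$ guarantee is $1$ for the best pairing and $\Theta(\sqrt n)$ for the worst. We showed that it is $n^{1/4}$ for a random pairing, up to polylogarithmic factors, and that the same holds for groups of any fixed size. A lottery thus improves on the worst case by a polynomial factor, but it does not by itself make EF1 likely. Our bounds are asymptotic and do not speak to instances as small as those in the experiments of [7].

Several questions remain. We did not optimize the logarithmic factors, and we do not know whether any are needed. Our procedure may test $n^{O(\log n)}$ sets, so a polynomial-time algorithm with the same guarantee is open. It would also be interesting to determine the right dependence on $k$ when the group size grows with $n$.

# Appendix

## A Proof of Lemma 3: Rounding a Fractional Allocation

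We construct a random allocation such that, for all $g$,
$$\mathbb E\exp(\gamma^\top V_g\xi_g)\le\exp(80\|\gamma\|^2)\qquad\text{for all }\gamma,\tag{9}$$
$$\mathbb E\exp(r\cdot\xi_g)\le\exp(320\,r^2\cdot x_g)\qquad\text{whenever }\|r\|_\infty\le\tfrac1{320},\tag{10}$$
where $r^2$ denotes the entrywise square. The two tail bounds follow from Markov's inequality after rescaling $\pm\gamma$ and $\pm r$, as in the usual proofs of the Hoeffding and Bernstein inequalities.

Both inequalities are preserved under limits, and the distributions over allocations form a compact set. We may thus assume that all entries of $x$ are multiples of $2^{-J}$ for some $J$.

Set $x^J=x$. For $j=J,\dots,1$, we turn $x^j$ into a fractional allocation $x^{j-1}$ whose entries are multiples of $2^{-(j-1)}$. For each good $\alpha$, the number of groups $g$ for which $2^jx^j_g(\alpha)$ is odd is even, and we pair up these groups.

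To each pair $(g,g')$ for good $\alpha$, we associate a vector with one block of coordinates per group. Writing $\mathbf e_\alpha$ for the unit vector of $\alpha$, block $g$ is $(V_g\mathbf e_\alpha,\mathbf e_\alpha)$, block $g'$ is $-(V_{g'}\mathbf e_\alpha,\mathbf e_\alpha)$, and all other blocks are zero. These vectors have norm at most $2$. We draw a sign $\sigma$ for each of them using Proposition 2, add $\sigma2^{-j}$ to $x^j_g(\alpha)$, and subtract the same amount from $x^j_{g'}(\alpha)$. The result is $x^{j-1}$, and $x^0$ is a discrete allocation.

Let $D=x^{j-1}_g-x^j_g$. Testing against the first part of block $g$, we get
$$\mathbb E\big[\exp(\gamma^\top V_gD)\mid x^j\big]\le\exp(80\cdot4^{-j}\|\gamma\|^2).$$
Multiplying these bounds over $j$ proves (9).

For (10), we test against the second part of block $g$, restricted to the goods for which $2^jx^j_g(\alpha)$ is odd. These goods have $x^j_g(\alpha)\ge2^{-j}$, so every vector $v$ satisfies
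$$\mathbb E\big[\exp(v\cdot D)\mid x^j\big]\le\exp(80\cdot2^{-j}\,v^2\cdot x^j_g).\tag{11}$$
Define $v_0=r$ and $v_j=v_{j-1}+80\cdot2^{-j}v_{j-1}^2$. By (11),
$$\mathbb E\exp(v_{j-1}\cdot x_g^{j-1})\le\mathbb E\exp(v_j\cdot x_g^j).$$
We also have, entrywise,
$$r\le v_j\le r+320(1-2^{-j})\,r^2.$$
This follows by induction, because the bound for $j-1$ and $\|r\|_\infty\le1/320$ imply $v_{j-1}^2\le4r^2$. Therefore,
$$\mathbb E\exp(r\cdot x_g^0)\le\exp(v_J\cdot x_g)\le\exp(r\cdot x_g+320\,r^2\cdot x_g),$$
which is (10). ∎

## B Proof of Lemma 6: Few Tests Are Likely to Be Hits

Fix a sequence of answers. By *time $t$*, we mean the end of the $t$-th stabilization. There are at most $f\le N$ times.

To ignore small oscillations around the threshold $T$, we maintain marks on ordered pairs $(a,b)$ of distinct agents. Initially, no pair is marked. At each time, a pair becomes marked if $|A_{ab}|>T$, becomes unmarked if $|A_{ab}|\le T/4$, and keeps its state otherwise. A *marking* is a change from unmarked to marked.

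**Each marking accounts for total $p$-value $O(1/n)$.** Let $\hat H_t$ be the undirected graph formed by the pairs that are marked at time $t$. It contains the conflict graph of that time. By Lemma 1, each column of $A$ has at most $16\Delta$ entries of absolute value above $T/4$. Since nobody is overloaded, each row has at most $32\ell\Delta$ such entries. So $\hat H_t$ has maximum degree at most $d=48\ell\Delta$.

Each tested set $S$ is connected in some $\hat H_t$. At the first such time, a marking takes place inside $S$, and we charge $p(S)$ to this marking. At most $(jd)^{j-2}$ connected sets of size $j$ in $\hat H_t$ contain a given edge, since they can be grown from the edge one neighbor at a time. For $2\le j\le s$,
$$(jd)^{j-2}\cdot2^j\Big(\frac{2j}n\Big)^{j/2}=\frac{8j}n\Big(2jd\sqrt{2j/n}\Big)^{j-2}\le\frac{8j}n\,2^{2-j},$$
because $2sd\sqrt{2s/n}=O(\ell^{5/2}\Delta/\sqrt n)\le1/2$. For $j>\ell$, the definition of $p$ contributes an additional factor of at most $\sqrt n$. Since $2^\ell\ge n$, each marking is charged at most
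$$\frac8n\sum_{j\ge2}j\,2^{2-j}+\frac8{\sqrt n}\sum_{j>\ell}j\,2^{2-j}=O(1/n).$$

**There are $O(N\ell^3\Delta)$ markings.** We use a dyadic decomposition, as in the proof of the Rademacher–Menshov inequality. Fix an agent $b$. A marking of a pair $(a,b)$ can only occur while $b$ is active. Since $h_b\le\rho$ never increases, the times at which $b$ is active split into $O(\ell)$ consecutive *epochs*, in each of which $\eta<h_b\le2\eta$ for some $\eta$. It suffices to show that one epoch contains $O(\ell^2\Delta)$ markings of pairs $(a,b)$.

Let $G^{(1)}\succeq\dots\succeq G^{(q)}$ be the matrices $G$ at the times of the epoch. By repeating the last one, we may assume that $q\le2N$ is a power of two. Let $v_i$ be column $b$ of $G^{(i)}$, and let $v_0=0$. For an interval $I=[i',i]$, write $\delta_I=v_i-v_{i'}$.

If $(a,b)$ undergoes a marking at index $i$, then $|v_i(a)|>T\eta$. There is also an earlier index $i'$ with $|v_{i'}(a)|\le T\eta/2$. Indeed, we can take $i'=0$ for the first marking of this pair in the epoch, and the most recent unmarking otherwise. So the markings of $(a,b)$ give nonoverlapping intervals $I$ with $|\delta_I(a)|>T\eta/2$.

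Each of these intervals is a union of $O(\ell)$ nonoverlapping dyadic intervals. Applying Cauchy–Schwarz and summing over $a$, we obtain
$$(\text{number of markings})\cdot T^2\eta^2\le O(\ell)\sum_{I\text{ dyadic}}\|\delta_I\|^2.\tag{12}$$

Up to sign, $\delta_{[i',i]}$ is column $b$ of a matrix $\Gamma$, where $\Gamma=G^{(i)}$ if $i'=0$ and $\Gamma=G^{(i')}-G^{(i)}$ otherwise. In both cases, $0\preceq\Gamma\preceq\rho^2I$ by Lemma 1, and hence
$$\|\delta_{[i',i]}\|^2=(\Gamma^2)_{bb}\le\rho^2\,\Gamma_{bb}.$$
Among the dyadic intervals of any one length, the first has $\Gamma_{bb}\le4\eta^2$, and the values $\Gamma_{bb}$ of the others telescope to at most $4\eta^2$. There are $O(\ell)$ lengths, so the right-hand side of (12) is $O(\ell^2\rho^2\eta^2)$. The epoch thus contains $O(\ell^2\rho^2/T^2)=O(\ell^2\Delta)$ markings.

Combining the two parts, the tested sets have total $p$-value $O(N\ell^3\Delta)\cdot O(1/n)=O(\ell^3\Delta)$. ∎
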